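# Sampling Above the Rate of Innovation: Exact Estimation of Sparse Fractal Processes and Other Diffuse Pulse Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fractional splines estimate fractional Brownian motion optimally from its samples, but leave an error between them. We show that this error can vanish when the innovation is sparse, and that the cause is the nonlocality of the filter. We consider a stationary ergodic stream of Dirac impulses, sampled uniformly through a fixed, piecewise analytic, nonlocal kernel that distinguishes finite streams. Examples are the Gaussian and every fractional B-spline of order above 1/2 whose operator is not an ordinary derivative. Apart from a first-moment condition, we assume only that the impulse times in a bounded window have a density given all the other data. The impulses need not be independent, separated, or bounded in number per window, and their amplitudes are arbitrary. We prove that the samples determine the stream almost surely whenever the sampling rate exceeds its mean rate of innovation. If times and amplitudes have a joint conditional density, the stream is also the sparsest jointly stationary explanation of its samples. Under this last assumption, with finitely many atoms allowed among the amplitudes, the threshold is sharp: recovery with polynomial precision is possible above the rate of innovation and impossible below it.**

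***Index Terms*—Finite rate of innovation, fractional splines, information dimension, minimum mean-square error (MMSE) estimation, sampling, sparse stochastic processes.**

## I. Introduction

Blu and Unser [1] showed that fractional Brownian motion (fBm) is whitened by a fractional derivative $\partial_\tau^\gamma$, and that its MMSE estimator from uniform samples is a fractional spline (see [2] for a recent general treatment). They also noted two features of their model that this result leaves unexploited: the white noise need not be Gaussian, and the fractional operators are nonlocal.

The first feature led to the sparse stochastic processes of [3], whose innovation is a random stream of Dirac impulses. A realization is then a nonuniform spline, described by finitely many numbers per unit of time, and one may hope to do better than linear estimation. For the first derivative this hope is vain, since linear interpolation remains optimal whatever the innovation [4].

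The count of these numbers is the rate of innovation, which Vetterli, Marziliano, and Blu [5] proposed as a substitute for the Nyquist rate. They essentially reached it for finite and periodic streams. The constructions for infinite streams [6]–[8] bound the number of impulses in every window and design the acquisition system accordingly. Their rate is thus set by the worst window, which is unbounded for a Poisson stream. For separated impulses and certain totally positive kernels, one may also appeal to the density theorems of [9]. Information theory does provide limits in terms of mean rates [10]–[12], but it leaves the encoder free or draws it at random. None of this applies to a fractal process, whose filter is imposed by the model.

Our aim is to prove that no design is needed. A nonlocal analytic filter that distinguishes finite streams lets the samples in quiet periods make up for those missing in busy ones, and it does so without loss. Theorem 1 gives exact recovery at every sampling rate above the mean rate of innovation, for ergodic streams whose times have conditional densities. Theorem 2 shows, when the nonatomic amplitudes have conditional densities as well, that this rate is the threshold for recovery with polynomial precision.

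The proof compares the tangent spaces of two streams that have the same samples. In finite dimensions, this is the classical route to identifiability for secant varieties [13]. To follow it with infinitely many unknowns and no stable inverse, we measure subspaces by their von Neumann dimension [14]. We also replace the implicit function theorem by an entropy inequality, which we sum over scales in the manner of [15].

Section II specifies the kernels. Section III introduces the streams and the two tools. Section IV contains the theorems and their application to fractal processes. The longer proofs are in the Appendices.

## II. Nonlocal Sampling Kernels

The sampling step is one. We call $(k,k+1)$ the $k$th *cell*, and set $q(t)=(t-k)(k+1-t)$ on it. The space $\ell_2=\ell_2(\mathbb Z)$ is real, with basis $e_k$ and shift $\mathrm Se_k=e_{k+1}$. Through a real kernel $\varphi$, an impulse at $t\notin\mathbb Z$ produces the samples
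$$\mathbf v(t)=\big(\varphi(k-t)\big)_{k\in\mathbb Z},\qquad \mathbf v(t+1)=\mathrm S\mathbf v(t).$$
Let $\mathcal M$ be the closed span of $\{\mathbf v(t):0<t<1\}$.

*Definition 1:* The kernel is *admissible* if it has three properties.

- **K1)** The map $\mathbf v:(0,1)\to\ell_2$ is real-analytic. For some $\eta\in(0,1)$ and $g\in\ell_1$,
$$q(t)^i\,|\varphi^{(i)}(k-t)|\le g[k]\,q(t)^{-\eta},\qquad 0<t<1,\quad i=0,1,2. \tag{1}$$
- **K2)** The vectors $\mathbf v(t),\mathbf v'(t)$, $t\notin\mathbb Z$, are linearly independent.
- **K3)** For every $n$, there is a $d\in\ell_1$, with Fourier transform nonzero almost everywhere, such that $d,\mathrm Sd,\dots,\mathrm S^nd\in\mathcal M$.

K2 says that finite streams of impulses and doublets are distinguished by their samples. K3 expresses nonlocality.

The operator $\partial_\tau^\gamma$ of [1] has frequency response $L(\omega)=(-\mathrm j\omega)^{\gamma/2-\tau}(\mathrm j\omega)^{\gamma/2+\tau}$. Its B-spline $\beta=\beta_\tau^{\gamma-1}$ is given by
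$$\hat\beta=\hat\Delta/L,\qquad \hat\Delta(\omega)=(1-e^{\mathrm j\omega})^{\gamma/2-\tau}(1-e^{-\mathrm j\omega})^{\gamma/2+\tau},$$
where $\Delta[k]=O(|k|^{-\gamma-1})$ is the fractional finite-difference filter.

*Proposition 1:* The following kernels are admissible.

a) The B-spline $\beta$, if $\gamma>1/2$ and $L$ is not a monomial.

b) Any kernel that satisfies K2, has $\hat\varphi\ne0$ almost everywhere on $(-\pi,\pi)$, and is holomorphic and bounded by $\psi(|\mathrm{Re}\,t|)$ in a strip $|\mathrm{Im}\,t|<b$. Here $\psi$ is bounded, nonincreasing, and integrable. The Gaussian and the Lorentzian are examples.

c) Any causal kernel that satisfies K2 and is holomorphic and bounded by $\psi(\mathrm{Re}\,t)$ in a half-strip $\mathrm{Re}\,t>0$, $|\mathrm{Im}\,t|<b$. Here $\psi$ is nonincreasing, integrable, and $O(t^{-\eta})$ at zero. Every completely monotone response with infinitely many relaxation times is an example, provided that it is integrable and $O(t^{-\eta})$ at zero.

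The proof is in Appendix I. From now on, $\varphi$ is admissible unless stated otherwise.

## III. Stochastic Modeling of Pulse Streams

Throughout, stationarity and ergodicity refer to integer shifts.

### A. Streams and Their Rate of Innovation

A *stream* is a stationary, locally finite random sum $w=\sum_i a_i\delta(\cdot-t_i)$, with distinct knots $t_i\notin\mathbb Z$ and real amplitudes $a_i\ne0$, such that
$$\mathcal E\{m_0\}<\infty,\qquad m_k=\sum_{t_i\in(k,k+1)}(1+|a_i|)\,q(t_i)^{-\eta}. \tag{2}$$
If $w$ is stationary under all real shifts, (2) only asks that $\sum_{0<t_i<1}(1+|a_i|)$ have a finite mean. By (1), the samples
$$y[k]=\sum_i a_i\varphi(k-t_i)$$
are absolutely convergent almost surely.

Let $\lambda$ be the mean number of knots per cell. Let $\mathcal A$ be the countable set of *atoms*, the values that some amplitude takes with positive probability. The *rate of innovation* is
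$$\rho=\lambda+\mathcal E\big\{\#\{i:0<t_i<1,\ a_i\notin\mathcal A\}\big\}\le2\lambda .$$

*Definition 2:* An ergodic stream is *diffuse* if, for every finite set $B$ of cells, the knots in $B$ have a joint density given three things: the number of knots in each cell, all the amplitudes (listed in order within each cell), and the knots outside $B$.

It is *fully diffuse* if the knots and the nonatomic amplitudes in $B$ have a joint density given the counts, the ranks and values of the atomic amplitudes, and everything outside $B$.

A fully diffuse stream is diffuse. Subject to (2), the following are diffuse:

- Poisson streams with i.i.d. amplitudes of any law;
- renewal streams whose gaps have a density, with independent i.i.d. amplitudes;
- any ergodic stream, after its impulses have been displaced by i.i.d. jitter with a density.

The first two are fully diffuse when the amplitude law consists of a density and atoms.

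### B. Dimension per Sample

A random closed subspace $\mathcal T\subset\ell_2$ is stationary if shifting all the data by one cell replaces it by $\mathrm S\mathcal T$. Stationary operators are defined likewise. With $P_{\mathcal T}$ the orthogonal projector, we put
$$\dim\mathcal T=\mathcal E\{\|P_{\mathcal T}e_0\|^2\}\in[0,1].$$
This dimension is additive over orthogonal sums, and nested subspaces of equal dimension coincide almost surely. The dimension of a vector space in the usual sense will be called its *linear* dimension.

A *family of columns* $J$ attaches $n_k$ vectors of $\ell_2$ to cell $k$ in a stationary way, with $\nu=\mathcal E\{n_0\}<\infty$. Let $J_N$ be the matrix formed by the rows $1,\dots,N$ of the columns of cells $1,\dots,N$. Let $p_N(c)$ count its singular values that are at least $c$, and set
$$R(c)=\liminf_{N\to\infty}\mathcal E\{p_N(c)\}/N\le\nu .$$

*Lemma 1:* Let $A$ be a stationary operator with $0\le A\le I$, and let $D<\infty$. Suppose that, with probability at least $1-\epsilon$, the vector $Ae_0$ is within $\epsilon$ of a combination of the columns of cells $|l|\le D$ whose coefficient vector has norm at most $\Lambda$. Then
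$$R(c)\ge\mathcal E\{\langle Ae_0,e_0\rangle\}-2\epsilon-c\Lambda .$$
In particular, the closed span $\mathcal T$ of the columns satisfies
$$\dim\mathcal T\le R(0+)\le\nu. \tag{3}$$

*Proof:* Let $A_N$ be the compression of $A$ to $[1,N]$. Let $F$ be the projector onto the left singular vectors counted by $p_N(c)$. Then
$$\operatorname{tr}A_N\le p_N(c)+\sum_{k=1}^N\|(I-F)A_Ne_k\|.$$
Every term of the sum is at most one. It is at most $\epsilon+c\Lambda$ when $D<k\le N-D$ and the hypothesis holds at $k$. Taking expectations gives the first claim. For (3), take $A=P_{\mathcal T}$. ∎

### C. The Tangent Space of a Stream

*Proposition 2:* Let $w$ be diffuse. At each knot, select $\mathbf v(t_i)$, $\mathbf v'(t_i)$, or both, by a rule that depends on $a_i$ only. Let $\nu$ be the mean number of selected vectors per cell, and $\mathcal T$ their closed span. Then $\dim\mathcal T=\min(1,\nu)$. If $\nu<1$, then almost surely:

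1) for every $s\notin\mathbb Z$, $\mathbf v'(s)\in\mathcal T$ only if $s$ is a knot at which $\mathbf v'$ was selected;

2) $\mathbf v''(t_i)\notin\mathcal T$ for every knot $t_i$.

The proof is in Appendix II. Below saturation, the knots can therefore be read from the tangent space.

### D. Entropy of the Parameters

We shall compare streams by subtracting them. We therefore consider stationary *lists* of impulses that satisfy (2), but may contain repeated knots and zero amplitudes.

A knot in cell $k$ is represented by its *clock* $\xi=\log\frac{t-k}{k+1-t}$. Then $\mathrm dt/\mathrm d\xi=q(t)$, and $q$ changes by a factor of at most $e$ when $\xi$ changes by one.

Some amplitudes are declared *frozen*. A stationary *side information* $\mathcal S$ records at least the counts and the ranks and values of the frozen amplitudes. The clocks and the other amplitudes are the *free parameters* $\theta$, with $\theta_k\in\mathbb R^{n_k}$ in cell $k$ and $\nu=\mathcal E\{n_0\}$. The Jacobian $J$ of $\theta\mapsto y$ has a column $a_iq(t_i)\mathbf v'(t_i)$ for each clock, and a column $\mathbf v(t_i)$ for each free amplitude. Let $\mathcal T$ be their closed span.

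The precision $r$ runs through the numbers $2^{-2^i}$. We write $\ell=\log(1/r)$, $\theta^r=\lfloor\theta/r\rfloor$, and $y^r=\lfloor y/r\rfloor$. These have finite entropy per cell, by (2).

For jointly stationary processes, with $X$ and $X'$ of finite entropy per cell, we use the conditional entropy rate and its standard properties [16]:
$$h(X|Z)=\lim_N\tfrac1NH(X_1,\dots,X_N|Z)=H(X_0|X_{<0},Z),$$
$$h(X,X'|Z)=h(X|Z)+h(X'|X,Z).$$
In particular, conditioning on a further process $Z'$ lowers a rate by at most $H(Z'_0)$.

An integer variable with bounded first moment has bounded entropy. Together with (1) and (2), this gives
$$h(\theta^r|\mathcal S)\le\nu\ell+O(1),\qquad h(y^r)\le\ell+O(1),\qquad h(y^r|\theta^r,\mathcal S)=O(1). \tag{4}$$

*Lemma 2:* Let $\mathcal S$ consist only of the counts and the frozen amplitudes with their ranks. If $w$ is diffuse and all its amplitudes are frozen, then $h(\theta^r|\mathcal S)\ge(\lambda-o(1))\ell$. If $w$ is fully diffuse and its atomic amplitudes are frozen, then $h(\theta^r|\mathcal S)\ge(\rho-o(1))\ell$.

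*Proof:* The rate is at least the entropy of $\theta_0^r$ given $\mathcal S$ and all the $\theta_k$, $k\ne0$. The conditional law of $\theta_0$ has a density. By Lebesgue's differentiation theorem, minus the logarithm of the conditional probability of the cube containing $\theta_0$ is almost surely $(n_0+o(1))\ell$. Fatou's lemma concludes. ∎

The next lemma is our substitute for the implicit function theorem. It requires no density assumption.

*Lemma 3:* For every list, every $\epsilon>0$, and $r\le c\le1$,
$$h(\theta^{r^2}|\theta^r,y^{r^2},\mathcal S)\le(\nu+\epsilon)\ell-R(c)\log(c/r)+C, \tag{5}$$
where $C$ depends only on $\epsilon$, $\varphi$, and an upper bound for $\mathcal E\{m_0\}$. Consequently, for a fixed list,
$$h(\theta^{r^2}|\theta^r,y^{r^2},\mathcal S)\le(\nu-\dim\mathcal T+o(1))\ell, \tag{6}$$
$$h(\theta^r|y^r,\mathcal S)\le(\nu-\dim\mathcal T+o(1))\ell. \tag{7}$$

The proof is in Appendix III.

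## IV. Optimal Estimation of Sparse Signals

### A. Exact Recovery

*Theorem 1:* Let $\varphi$ be admissible, and let $w$ be a diffuse stream with $\rho<1$. Let $w'$ be a stream that is jointly stationary with $w$ and almost surely has the same samples. Then $w'=w$ almost surely in each of the following cases:

a) $w'$ is diffuse, with any intensity and any law;

b) $w$ is fully diffuse with no atoms, and $w'$ is arbitrary with intensity $\lambda'\le\lambda$.

In particular, every diffuse stream with $\rho<1$ is almost surely a measurable function of its samples.

*Proof:* We first identify the knots and then the amplitudes.

Choose a finite set $\mathcal A_0\subset\mathcal A$ such that the rate $\rho_0$, defined like $\rho$ but with $\mathcal A_0$ in place of $\mathcal A$, is still below one. Select $\mathbf v'(t_i)$ at every knot of $w$, and also $\mathbf v(t_i)$ when $a_i\notin\mathcal A_0$. By Proposition 2, the closed span $\mathcal T_w$ of these vectors has dimension $\rho_0$.

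List the impulses of $w$, followed in each cell by those of $-w'$. Freeze the amplitudes of $w$ that lie in $\mathcal A_0$. In case a), also freeze all those of $w'$. The side information consists of the two sequences of counts and the frozen data. Since the samples of this list vanish, (7) reads
$$h(\theta^r|\mathcal S)\le(\nu-\dim\mathcal T+o(1))\ell. \tag{8}$$

In case a), $\nu=\rho_0+\lambda'$. The part of $\mathcal S$ that comes from $w$ has finite entropy per cell. Lemma 2, applied to the clocks of $w'$, thus bounds the left side of (8) below by $(\lambda'-o(1))\ell$. Hence $\dim\mathcal T\le\rho_0$.

In case b), $\rho_0=2\lambda$ and $\nu=2\lambda+2\lambda'$. The counts of $w'$ have finite entropy, so Lemma 2 applied to $w$ gives the lower bound $(2\lambda-o(1))\ell$. Hence $\dim\mathcal T\le2\lambda'\le\rho_0$.

Since $\mathcal T\supset\mathcal T_w$, these spaces coincide in both cases. Thus $\mathbf v'(s)\in\mathcal T_w$ for every knot $s$ of $w'$. By Proposition 2, $s$ is a knot of $w$.

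We can now write $w-w'=\sum_ib_i\delta(\cdot-t_i)$, where the sum runs over the knots of $w$. Regard this as a new list with no frozen amplitude, so that $\nu=2\lambda$. Its samples vanish, and its clocks have entropy rate at least $(\lambda-o(1))\ell$. By (8),
$$\dim\overline{\operatorname{span}}\{\mathbf v(t_i),\,b_i\mathbf v'(t_i)\}\le\lambda .$$
The vectors $\mathbf v(t_i)$ alone span a space of dimension $\lambda<1$, by Proposition 2. That space therefore contains every $b_i\mathbf v'(t_i)$. By the same proposition it contains no $\mathbf v'(t_i)$, so all the $b_i$ are zero.

Finally, draw $w'$ independently from the conditional law of $w$ given $y$. The pair is stationary and case a) applies. The conditional law is therefore a point mass. ∎

A few comments are in order.

1) The condition $2\lambda<1$ suffices whatever the amplitudes. For discrete amplitudes, $\lambda<1$ is enough.

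2) Case b) characterizes the signal without reference to its law: it is the sparsest jointly stationary stream that fits the data.

3) Some nonlocality is indispensable. Suppose that K1 holds but $\mathcal M$ has finite linear dimension $n$, as for polynomial B-splines and rational filters. Suppose also that a cell holds more than $n$ knots with positive probability. Given everything else, these knots have a density and reach $y$ through an analytic map into $\mathbb R^n$. By the constant rank theorem and Fubini's theorem, this map is not injective on any set of positive measure. Thus no Poisson stream of positive intensity can be recovered through such a kernel.

### B. Samples of Finite Precision

We say that $w$ is *recoverable with polynomial precision* if, for every $\epsilon>0$, there is an $\alpha>0$ with the following property. For all small $\sigma=2^{-i}$, some estimator based on $\lfloor y/\sigma\rfloor$ finds the number of impulses in cell $0$, and their knots and amplitudes to within $\sigma^\alpha$, with probability at least $1-\epsilon$.

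*Theorem 2:* Let $\varphi$ be admissible, and let $w$ be fully diffuse with finitely many atoms. Then $w$ is recoverable with polynomial precision if $\rho<1$, and it is not if $\rho>1$.

The proof is in Appendix IV.

### C. Sparse Fractal Processes

Let $H>0$ be a noninteger and $\gamma=H+1/2$. The model of [1] is $x(t)=\langle w,f_t\rangle$, where
$$f_t(u)=\int\frac{e^{\mathrm j\omega t}-\sum_{0\le i<H}(\mathrm j\omega t)^i/i!}{L(\omega)}\,e^{-\mathrm j\omega u}\,\frac{\mathrm d\omega}{2\pi},\qquad \|f_t\|_{L_2}=C|t|^H .$$
Let $w$ be a stream that is stationary under all real shifts. Assume that its amplitudes are i.i.d., centered, of finite variance, and independent of the knots. Then $w$ is white in the second-order sense, so that $x$ is well defined and has the covariance of fBm. Its linear estimators have the same errors as in the Gaussian case, which stay bounded away from zero at each $t\notin\mathbb Z$.

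*Corollary 1:* In this model, assume that $L$ is not a monomial and that $w$ is diffuse with $\rho<1$. Then, for every $t$, $x(t)$ is almost surely a function of $\{x(k)\}_{k\in\mathbb Z}$. With additive measurement noise, the MMSE at $t$ tends to zero with the noise variance.

*Proof:* The filter $\Delta$ annihilates polynomials of degree below $H$, and $\sum_l|\Delta[l]|\,|l|^H<\infty$. Hence $\sum_l\Delta[l]f_{k-l}=\beta(k-\cdot)$ in $L_2$, which means that
$$\sum_l\Delta[l]\,x(k-l)=\sum_ia_i\beta(k-t_i).$$
By Proposition 1 and Theorem 1, these numbers determine $w$, and hence $x(t)$. It follows that $x(t)$ is a mean-square limit of bounded continuous functions of finitely many samples. This gives the last claim. ∎

## V. Conclusion

The nonlocality that complicates the theory of fractional splines also makes fractional integration a lossless encoder for sparse innovations. The property depends neither on self-similarity nor on Poisson statistics. It holds for every admissible kernel and every diffuse stream sampled above its mean rate of innovation.

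Our results concern identifiability and precision, and give no fast algorithm. We have not treated the critical case $\rho=1$. For $\rho>1$, we exclude recovery with polynomial precision, but not every measurable decoder of infinitely precise samples. Finally, a singular continuous amplitude is counted here as one full parameter, which may be more than necessary.

## Appendix I: Proof of Proposition 1

*a) Fractional B-splines:* The function $\hat\beta$ is smooth on $(-\pi,\pi)$. Let $\chi$ be an even smooth cutoff, supported there and equal to one near zero. Then
$$\beta=\beta_0+\sum_k\Delta[k]\,G_1(\cdot-k),\qquad \hat\beta_0=\chi\hat\beta,\qquad \hat G_1=(1-\chi)/L .$$
Here $\beta_0$ is a Schwartz function. As the kernel of a symbol of order at most $-1/2$, $G_1$ is smooth off zero, decays rapidly with its derivatives, and satisfies $|G_1^{(i)}(t)|\le C|t|^{-i-1/2}$. This proves (1) with $\eta=1/2$.

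Fix an integer $n>\gamma$, and let $G$ be the inverse Fourier transform of $(\mathrm j\omega)^n/L$. By homogeneity, $G(t)=c_\pm|t|^{\gamma-1-n}$ for $\pm t>0$. The constants $c_\pm$ are not both zero, since $L$ is not a monomial. Off the integers, $\beta^{(n)}=\sum_k\Delta[k]G(\cdot-k)$. Thus $\mathbf v^{(n)}$, and hence $\mathbf v$, is analytic.

For K3, let $u\perp\mathcal M$ and put $b[k]=\langle u,\mathrm S^k\Delta\rangle$. Differentiating $\langle u,\mathbf v(t)\rangle=0$ repeatedly at $t=1/3$ gives
$$\sum_kb[k]\,G(k-\tfrac13)\,(k-\tfrac13)^{-i}=0,\qquad i\ge0 .$$
The moduli $|k-1/3|$ are distinct. Letting $i\to\infty$ shows, term by term, that $b[k]G(k-1/3)=0$. Hence $\mathrm S^k\Delta\in\mathcal M$ for all $k$ in a half-line, which gives K3.

For K2, let $\mu\ne0$ be a finite combination of impulses and doublets such that $\beta*\mu$ vanishes on $\mathbb Z$. Near $\omega=0$, the Fourier transform of this zero sequence is $\hat\Delta\,(\hat\mu/L+Z)$. Here $Z$ is the transform of the rapidly decaying sequence $(G_1*\mu)(k)$, so it is smooth. Hence $\hat\mu/L$ is smooth at zero. If $i$ is the order of vanishing of $\hat\mu$ there, then $\omega^i/L$ is smooth and homogeneous. This forces $L$ to be a monomial.

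*b) Kernels analytic on the line:* Cauchy's estimates give K1. If $u\perp\mathcal M$, then $\sum_ku[k]\varphi(k-t)=0$ for all real $t$, by analyticity. Taking Fourier transforms gives $u=0$, so that $\mathcal M=\ell_2$.

For the Gaussian, a relation in K2 is a real exponential polynomial in $k$ that vanishes at every integer. For the Lorentzian, it is a rational function with that property, whose terms have distinct poles. In both cases it must be trivial.

*c) Causal kernels:* Cauchy's estimates again give K1. The vector $(\varphi(k-t))_{k\ge1}$ is analytic in $t<1$, so it lies in $\mathcal M$ for all such $t$. Thus $\mathcal M$ is invariant under the backward shift of $\ell_2(k\ge1)$.

By K2, some nonzero finite combination $f$ of the $\mathbf v(t)$, $0<t<1$, vanishes at $k=1,\dots,n$. Then $d=\mathrm S^{-n}f$ satisfies $d,\dots,\mathrm S^nd\in\mathcal M$. It is one-sided, summable, and nonzero, so its Fourier transform is nonzero almost everywhere (F. and M. Riesz).

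Finally, let $\varphi(t)=\int_0^\infty e^{-pt}\mu(\mathrm dp)$ for $t>0$, with $\mu\ge0$ of infinite support. We may take $\psi=\varphi$. A relation in K2 gives $\int e^{-pk}P(p)\mu(\mathrm dp)=0$ for all large $k$, where $P(p)=\sum_i(c_i+c_i'p)e^{pt_i}$. By Weierstrass's theorem in the variable $e^{-p}$, $P$ vanishes on the support of $\mu$. A nontrivial real exponential polynomial has finitely many real zeros, so the relation is trivial. ∎

## Appendix II: Proof of Proposition 2

If $\dim\mathcal T=1$, then $\nu\ge1$ by (3), and there is nothing more to prove. We assume $\dim\mathcal T<1$, and write $\Pi=I-P_{\mathcal T}$.

*a) Step 1—Almost surely, every $\Pi\mathrm S^k\mathcal M$ has infinite linear dimension:* Otherwise, by ergodicity, there is a $c<\infty$ for which the set $K$ of indices where this dimension is at most $c$ has positive density.

Given $n$, take $d$ from K3 and put $\mathcal U=\{u:d*u\in\mathcal T\}$. Convolution with $d$ is bounded and injective. The polar decomposition of $u\mapsto d*P_{\mathcal U}u$ thus provides a stationary partial isometry $V$ from $\mathcal U$ into $\mathcal T$. Stationarity gives $\mathcal E\{\|Ve_0\|^2\}=\mathcal E\{\|V^*e_0\|^2\}$, so that $\dim\mathcal U\le\dim\mathcal T$.

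For $k\in K$, the space $\mathcal U$ contains a subspace of codimension at most $c$ in $\operatorname{span}(e_k,\dots,e_{k+n})$. Hence
$$\sum_{l=k}^{k+n}\|(I-P_{\mathcal U})e_l\|^2\le c .$$
The points of $[1,N]$ that lie in these intervals can be covered by a subfamily with overlap at most two. Summing over this subfamily, averaging, and letting $N\to\infty$, we obtain
$$1-\dim\mathcal T\le\operatorname{Prob}\{K\cap[-n,0]=\emptyset\}+\frac{2c}{n+1}.$$
The right side tends to zero as $n\to\infty$, which is a contradiction.

*b) Step 2—Generic points of an analytic curve:* Let $\mathbf c$ be a real-analytic map from $\mathbb R\setminus\mathbb Z$ to a Hilbert space, whose values on each cell span a space of infinite linear dimension. We claim that, for almost every $\mathbf t=(t_1,\dots,t_n)$:

- (i) the $3n$ vectors $\mathbf c(t_i),\mathbf c'(t_i),\mathbf c''(t_i)$ are independent;
- (ii) if, for some $s\notin\mathbb Z$,
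$$\mathbf c'(s)=\sum_i\big(A_i\mathbf c(t_i)+B_i\mathbf c'(t_i)\big), \tag{9}$$
then at most one pair $(A_i,B_i)$ is nonzero.

For (i), we argue by induction, after projecting out the vectors attached to the previous points. The Gram determinant of the projected $\mathbf c,\mathbf c',\mathbf c''$ is analytic. If it vanished on a whole cell, the projected curve would locally solve a linear differential equation with scalar coefficients. It would then remain in a finite-dimensional space on that cell, contrary to the hypothesis.

For (ii), we work on the open set where (i) holds. Let $F(\mathbf t,s)$ be the squared distance from $\mathbf c'(s)$ to the span of the vectors on the right of (9). This function is analytic, and $F(\mathbf t,\cdot)$ does not vanish identically on any cell. Every zero therefore satisfies $\partial_s^{m-1}F=0\ne\partial_s^mF$ for some $m\ge1$. It follows that the zeros are covered by countably many analytic graphs $s=\phi(\mathbf t)$ over balls.

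Suppose that (ii) fails on a nonnull set. Then, for one of these graphs, (9) holds on a set of positive measure with, say, both $(A_1,B_1)$ and $(A_2,B_2)$ nonzero. By analyticity, (9) holds on the whole ball with analytic coefficients, and both pairs are nonzero on an open subset.

Within this subset, fix $t_3,\dots,t_n$ and take a regular arc in the $(t_1,t_2)$ plane along which $\phi$ is constant. After shortening the arc and relabeling, we may assume that $\dot t_1\ne0$ on it. Differentiate (9) along the arc. By (i), the coefficients of $\mathbf c''(t_1)$ and $\mathbf c'(t_1)$ must vanish:
$$B_1\dot t_1=0,\qquad \dot B_1+A_1\dot t_1=0 .$$
Thus $A_1=B_1=0$, a contradiction.

*c) Step 3—The dimension:* For a finite interval $B$ of cells, let $\mathcal T_B$ be the closed span of the vectors selected outside $B$. Put $\mathcal T_\infty=\bigcap_B\mathcal T_B$.

The curve $\mathbf c=(I-P_{\mathcal T_B})\mathbf v$ is determined by the conditioning data of Definition 2. Since $\mathcal T_B\subset\mathcal T$, Step 1 shows that it satisfies the hypothesis of Step 2. The knots in $B$ have a conditional density, so (i) and (ii) hold for them almost surely. In particular, the vectors selected in $B$ are independent modulo $\mathcal T_B$, and assertion 2) follows from (i).

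Let $\mathcal T^{(k)}$ be the closed span of $\mathcal T_\infty$ and of the vectors selected in cells $l\ge k$. Put $W_k=\mathcal T^{(k)}\ominus\mathcal T^{(k+1)}$. Since $\mathcal T^{(k+1)}\subset\mathcal T_{\{k\}}$, the linear dimension of $W_k$ is the number of vectors selected in cell $k$. The $W_k$ are orthogonal to one another and to $\mathcal T_\infty$. By stationarity,
$$\dim\mathcal T-\dim\mathcal T_\infty\ge\sum_k\mathcal E\{\|P_{W_k}e_0\|^2\}=\mathcal E\Big\{\sum_k\|P_{W_0}e_{-k}\|^2\Big\}=\nu .$$
With (3), this gives $\dim\mathcal T=\nu$ and $\mathcal T_\infty=\{0\}$.

*d) Step 4—Identification of the knots:* Let $\mathbf v'(s)\in\mathcal T$. Modulo $\mathcal T_B$, it is a unique combination of the vectors selected in $B$. By uniqueness, the coefficients do not change as $B$ grows. By (ii), they involve at most one knot.

So there is a finite combination $u$ of selected vectors such that $\mathbf v'(s)-u\in\mathcal T_\infty=\{0\}$. By K2, $\mathbf v'(s)$ is itself a selected vector. ∎

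## Appendix III: Proof of Lemma 3

Fix $N$, and put $n=n_1+\dots+n_N$. Let $\theta'$ be any parameter sequence that has the same $\mathcal S$, $\theta^r$, and $y^{r^2}$ as $\theta$. The entries of $z=(\theta'-\theta)/r$ lie in $[-1,1]$. Taylor's formula and (1) give
$$|(Jz)[k]|\le r\Big(1+C_0\sum_lg[k-l]\,m_l\Big).$$
The cells outside $[1,N]$ contribute at most $C_0\sum_{l\notin[1,N]}g[k-l]m_l$ to $(Jz)[k]$.

Call a row $k\in[1,N]$ *clean* if this last quantity is at most $r$, and if
$$C_0\sum_lg[k-l]m_l\le\Lambda:=C_0\|g\|_1\,\mathcal E\{m_0\}/\epsilon .$$
By Markov's inequality, the expected number of other rows is at most $\epsilon N+o(N)$. From now on, $z$ is restricted to the cells $1,\dots,N$. On clean rows, $|(J_Nz)[k]|\le(\Lambda+2)r$.

Let $p$ count the singular values of the clean submatrix that are at least $c$. Deleting a row removes at most one of them, so
$$\mathcal E\{p\}\ge\mathcal E\{p_N(c)\}-\epsilon N-o(N).$$
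The projection of $z$ on the corresponding $p$-dimensional subspace has norm at most $(\Lambda+2)\sqrt N\,r/c$.

The possible values of $\theta^{r^2}$ in these cells correspond to disjoint cubes of side $r$ in the variable $z$. All of them lie in the product of two balls. The first is $p$-dimensional, of radius $R_1r/c$, where $R_1=(\Lambda+2)\sqrt N+\sqrt n$. The second is $(n-p)$-dimensional, of radius $\sqrt n$.

A ball of radius $u$ in $\mathbb R^p$ has volume at most $\pi^{p/2}e^{u^2}$. The number of cubes is therefore at most
$$r^{-n}(r/c)^p\,\pi^{n/2}e^{R_1^2+n}.$$
The conditional entropy is at most the expected logarithm of this number. Dividing by $N$ and letting $N\to\infty$ proves (5).

Inequality (6) follows from (3) and (5), on taking $c$ and $\epsilon$ small and fixed. Finally, the chain rule gives
$$h(\theta^{r^2}|y^{r^2},\mathcal S)\le h(\theta^r|y^r,\mathcal S)+h(\theta^{r^2}|\theta^r,y^{r^2},\mathcal S).$$
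Since $\ell$ doubles at each step, summing (6) over the scales gives (7). ∎

## Appendix IV: Proof of Theorem 2

Freeze the atomic amplitudes, so that $\nu=\rho$. All the side information used below has bounded entropy per cell. We omit it from the notation, at a cost of $O(1)$. By (4) and Lemma 2,
$$h(\theta^r)=(\rho+o(1))\ell,\qquad h(\theta^{r^2}|\theta^r)=(\rho+o(1))\ell. \tag{10}$$
It is enough to consider precisions $\sigma$ of the form $2^{-2^i}$, since this changes $\alpha$ by a factor of at most two.

*a) Step 1—The case $\rho>1$:* Here $\dim\mathcal T=1$. By the chain rule, (4), (6), and (10),
$$h(y^{r^2}|y^r,\theta^r)\ge h(\theta^{r^2}|\theta^r)-h(\theta^{r^2}|\theta^r,y^{r^2})-h(y^r|\theta^r)\ge(1-o(1))\ell .$$
Fix $M$, and let $\sigma=r^{2^M}$. We apply this bound at the scales $r,r^2,\dots,\sqrt\sigma$ and add the results. Since conditioning on a coarser quantization of $\theta$ can only increase each term,
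$$h(y^\sigma|\theta^r)\ge\log(r/\sigma)-o(\ell).$$
Therefore
$$h(\theta^r|y^\sigma)=h(\theta^r)+h(y^\sigma|\theta^r)-h(y^\sigma)\ge(\rho-1-o(1))\ell. \tag{11}$$

Suppose now that an estimator exists for given $\epsilon$ and $\alpha$, and take $2^M\alpha\ge1$. Let $\Omega$ be the event that it fails, or that $q(t_i)<q_0$ for some knot in cell $0$. For small $q_0$, this event has probability at most $2\epsilon$.

Outside $\Omega$, the estimate leaves a bounded number of possibilities for each entry of $\theta_0^r$. On $\Omega$, there are at most $1/r$ possibilities, given the integer part of the parameter. Thus
$$h(\theta^r|y^\sigma)\le\mathcal E\{n_01_\Omega\}\,\ell+O(1).$$
Since $n_0$ is integrable, this contradicts (11) when $\epsilon$ is small.

*b) Step 2—Additional columns raise the rank:* Take a selection as in Proposition 2, with rate $\nu_0<1$ and span $\mathcal T_0$. Put $\Pi=I-P_{\mathcal T_0}$. Let $\mathbf u$ stand for $\mathbf v'$ or $\mathbf v''$, and assume that almost surely $\mathbf u(t_i)\notin\mathcal T_0$ for all knots.

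Consider a sequence of families of columns, each jointly stationary with $w$, and a sequence of numbers $c\to0$. Assume the following.

- Each family contains the selected vectors, up to nonzero factors determined by $w$.
- With probability at least $p_0>0$, cell $0$ has a knot $t$ such that $\mathbf u(t)$ is within $o(1)$ of a combination of the columns of that cell, with coefficient norm at most $c^{-2}$.

We claim that
$$\liminf R(c^3)>\nu_0. \tag{12}$$

Mark a cell if it has such a knot with, in addition, $q(t)\ge q_0$ and $\|\Pi\mathbf u(t)\|\ge q_0$. For a small fixed $q_0$, a cell is marked with probability at least $p_0/2$. Let $\mathbf u_k$ be the vector of the first such knot in the marked cell $k$.

By (1), $|\mathbf u_k[l]|\le q_0^{-3}g[l-k]$. With $b=q_0^6/\|g\|_1^2$, Young's inequality shows that the operator
$$A=P_{\mathcal T_0}+b\sum_{k\text{ marked}}(\Pi\mathbf u_k)(\Pi\mathbf u_k)^{\mathsf T}$$
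satisfies $0\le A\le I$. By stationarity, $\mathcal E\{\langle Ae_0,e_0\rangle\}\ge\nu_0+bq_0^2p_0/2$. Moreover,
$$Ae_0=P_{\mathcal T_0}e_0+b\sum_{k\text{ marked}}\langle\mathbf u_k,\Pi e_0\rangle\,(\mathbf u_k-P_{\mathcal T_0}\mathbf u_k).$$

The coefficients in this sum are dominated by a square-summable sequence that depends on $w$ alone. The sum can therefore be truncated uniformly over the families. The vectors $P_{\mathcal T_0}e_0$ and $P_{\mathcal T_0}\mathbf u(t_i)$ also depend on $w$ alone, and they are limits of finite combinations of selected vectors. For any $\epsilon>0$, Lemma 1 thus eventually applies with $\Lambda=O(c^{-2})$. This proves (12).

*c) Step 3—The knots when $\rho<1$:* Our estimator is an independent draw $w'$ from the conditional law of $w$ given $y^\sigma$. For each $\sigma$, its randomization can afterwards be fixed without increasing the probability of error.

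By Theorem 1 and martingale convergence, cell $0$ is *matched*, in the sense that $\mathcal S_0'=\mathcal S_0$, with probability tending to one. In addition, $\theta_0'-\theta_0\to0$ in probability. In a matched cell, we pair the impulses in order.

For $r\ge\sigma$, the two streams have the same $y^r$. By (4) and (7),
$$h(\theta'^r|\theta^r)\le h(y^r|\theta^r)+h(\theta'^r|y^r)=o(\ell).$$
Combining this with (10), and noting that the free amplitudes account for at most $(\rho-\lambda)\ell$, we get
$$h(\theta^{r^2}|\theta^r,\theta'^r)\ge(\rho-o(1))\ell,\qquad h(\xi^{r^2}|\theta^r,\theta'^r)\ge(\lambda-o(1))\ell. \tag{13}$$

Let $c\to0$ in such a way that $\log c/\log\sigma\to0$. We show that the probability that two paired clocks in cell $0$ differ by more than $c$ tends to zero.

Suppose that it does not, along some subsequence. List $w$ and $-w'$ together, with free parameters $\Theta=(\theta,\theta')$ and $\nu=2\rho$, and take $r^2=\sigma$. The samples of this list are smaller than $r^2$ in magnitude, so their quantization has bounded entropy.

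For a pair of clocks as above, the quotient $(\mathbf v'(t')-\mathbf v'(t))/(t'-t)$ is a combination of two columns of the Jacobian. Outside an event of vanishing probability, its coefficient norm is at most $c^{-2}$ and it is within $o(1)$ of $\mathbf v''(t)$.

By Proposition 2, Step 2 applies with $\mathbf u=\mathbf v''$ and $\nu_0=\rho$. Inequality (5), used with the threshold $c^3=r^{o(1)}$, then gives
$$\limsup h(\Theta^{r^2}|\Theta^r)/\ell<\rho .$$
This contradicts the first bound in (13).

*d) Step 4—The amplitudes when $\rho<1$:* With $c$ as before, suppose that two paired amplitudes differ by more than $c$ with probability bounded away from zero. Choose $r$ such that $\log c/\log r\to0$ and $\log r/\log\sigma\to0$. By Step 3, with probability tending to one, a cell is matched and all its paired clocks agree to within $r^2$.

In such cells, list the impulses $(t_i,a_i-a_i')$. In the other cells, list those of $w$ and of $-w'$. Leave all parameters free, and denote them by $\Theta$, so that $\nu=2\lambda+o(1)$. By (1), the samples of this list are $O(r^2)$ in mean absolute value. Their quantization at precision $r^2$ again has bounded entropy.

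The Jacobian contains every $\mathbf v(t_i)$. In the merged cells, it also contains $(a_i-a_i')q(t_i)\mathbf v'(t_i)$. Step 2 applies with $\mathbf u=\mathbf v'$ and $\nu_0=\lambda$, and (5) gives
$$\limsup h(\Theta^{r^2}|\Theta^r)/\ell<\lambda .$$
However, $\Theta$ contains the clocks of $w$, and $\Theta^r$ is determined by $(\theta^r,\theta'^r)$ up to bounded entropy. This contradicts the second bound in (13).

To finish, suppose that for some $\epsilon$ no exponent $\alpha$ works. We could then choose $\sigma_i\to0$, so fast that $c_i=\sigma_i^{1/i}\to0$, at which the error exceeds $c_i$ with probability greater than $\epsilon$. Since knots differ by less than their clocks do, Steps 3 and 4 exclude this. ∎

## References

[1] T. Blu and M. Unser, "Self-similarity: Part II—Optimal estimation of fractal processes," *IEEE Trans. Signal Process.*, vol. 55, no. 4, pp. 1364–1378, 2007.

[2] M. Unser, "Variational splines and generalized Gaussian processes," arXiv:2611.06233, 2026.

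[3] M. Unser and P. D. Tafti, "Stochastic models for sparse and piecewise-smooth signals," *IEEE Trans. Signal Process.*, vol. 59, no. 3, 2011.

[4] A. Amini, U. S. Kamilov, E. Bostan, and M. Unser, "Bayesian estimation for continuous-time sparse stochastic processes," *IEEE Trans. Signal Process.*, vol. 61, no. 4, 2013.

[5] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, no. 6, 2002.

[6] P. L. Dragotti, M. Vetterli, and T. Blu, "Sampling moments and reconstructing signals of finite rate of innovation: Shannon meets Strang–Fix," *IEEE Trans. Signal Process.*, vol. 55, no. 5, 2007.

[7] R. Tur, Y. C. Eldar, and Z. Friedman, "Innovation rate sampling of pulse streams with application to ultrasound imaging," *IEEE Trans. Signal Process.*, vol. 59, no. 4, 2011.

[8] K. Gedalyahu, R. Tur, and Y. C. Eldar, "Multichannel sampling of pulse streams at the rate of innovation," *IEEE Trans. Signal Process.*, vol. 59, no. 4, 2011.

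[9] K. Gröchenig, J. L. Romero, and J. Stöckler, "Sampling theorems for shift-invariant spaces, Gabor frames, and totally positive functions," *Invent. Math.*, vol. 211, 2018.

[10] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[11] B. C. Geiger and T. Koch, "On the information dimension of stochastic processes," *IEEE Trans. Inf. Theory*, vol. 65, no. 10, 2019.

[12] Y. Gutman and A. Śpiewak, "Metric mean dimension and analog compression," *IEEE Trans. Inf. Theory*, vol. 66, no. 11, 2020.

[13] L. Chiantini and C. Ciliberto, "On the concept of $k$-secant order of a variety," *J. London Math. Soc.*, vol. 73, 2006.

[14] W. Lück, *$L^2$-Invariants: Theory and Applications to Geometry and K-Theory*. Berlin, Germany: Springer, 2002.

[15] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Ann. of Math.*, vol. 175, 2012.

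[16] T. Downarowicz, *Entropy in Dynamical Systems*. Cambridge, U.K.: Cambridge Univ. Press, 2011.
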